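# A short proof for uncapacitated robust lot-sizing under stationary box yield uncertainty

Claude

*Autonomous unpublished manuscript*

## Abstract

When the yield of a process is only known to lie in an interval, lot sizes must protect against both excess stock and shortage. Metzker et al. (2022) study a robust model of this situation in which each period is charged its own worst case inventory or backorder cost. Their main theoretical result concerns the single-item uncapacitated problem with a box uncertainty set, a stationary yield interval, and non-stationary costs and demands. It states that an optimal plan is a succession of regeneration intervals and can be computed in $O(T^3)$ time for $T$ periods. We give a short proof in the same setting. First, we read the structure of an optimal plan from the constraints that are active at a vertex of a linear program. Second, we deduce a one-line recursion that runs in $O(T^2)$ time. Finally, we show that the published recursion needs an additional feasibility condition, which holds automatically when the ratio of backorder cost to inventory cost is constant.

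*Keywords:* Lot-sizing, Yield uncertainty, Robust optimization, Dynamic programming

## 1. Introduction

In many production systems, the usable fraction of a lot is unknown when the lot is released. A low yield causes backorders, and a high yield leaves goods in stock (Yano & Lee, 1995). Robust optimization addresses this risk by describing the yield with an uncertainty set and planning for the worst case.

Metzker et al. (2022) apply this methodology to the single-item lot-sizing problem (LSP) with backorders, where all lot sizes are fixed in advance. Their main theoretical result (Propositions 3.4 to 3.6 of their paper) treats the uncapacitated problem in which the yield of every period ranges independently over the same interval, while costs and demands vary over time. It describes an optimal plan in terms of regeneration intervals, gives the lot size of each interval, and provides an $O(T^3)$ dynamic program. The proof first derives closed-form policies for problems without setups, then studies the shape of the cost between two setups, and finally builds a recursion over triples of periods.

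This paper reproves that result for the same model, and its contribution is threefold. First, we obtain the structure of an optimal plan in a few lines, using only the fact that a linear program has an optimal vertex. Second, we take the cumulative production as the state of the dynamic program. This removes all special cases from the recursion and lowers the running time to $O(T^2)$. Third, we show that the published recursion can select a negative lot size, and we prove that one extra condition makes it exact.

Section 2 discusses earlier work and the origin of the ideas we use. Section 3 states the problem and contains the whole proof. Section 4 compares it with the original argument and repairs the original recursion. Section 5 concludes.

## 2. Literature Review

Regeneration arguments go back to Wagner & Whitin (1958), and to Zangwill (1969) for the LSP with backorders. Deriving them from the extreme points of a polyhedron is classical. Florian & Klein (1971) do so for capacitated problems, and Swoveland (1975) for piecewise concave production and holding-backorder costs. Our structural proof belongs to this family.

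Dynamic programming over a finite set of cumulative production levels is also an established technique. It appears in Kırca (1990), and Mehiri et al. (2026) develop it into a general framework for deterministic problems with production bounds and no backorders. In signal processing, Storath et al. (2016) restrict a piecewise linear problem to its data values and speed up the resulting recursion with running minima. Section 3.3 uses the same two devices.

For uncertain demand, Bertsimas & Thiele (2006) reduce the robust problem to a nominal one with modified demands. The analogous reduction under yield uncertainty can produce negative demands (see Section 4.1), so Zangwill's algorithm does not directly cover the general case.

The closest work is Metzker et al. (2022), to whom the model, the levels $K_t$ below and the regeneration structure are due. We know of no other proof of their result. What we add is a shorter and complete argument, the quadratic bound for their model, and the correction in Section 4.2.

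## 3. Problem statement and proposed approach

This section first rewrites the robust model in terms of cumulative production. It then establishes the structure of an optimal plan and derives the dynamic program.

### 3.1. The robust LSP under a box uncertainty set

Each period $t\in\{1,\dots,T\}$ has a demand $d_t$, a setup cost $s_t$, a unit production cost $v_t$, a unit inventory cost $h_t$ and a unit backorder cost $b_t$. These data are nonnegative, and $h_t+b_t>0$. The yield $\rho_t$ lies in $[\rho^-,\rho^+]$, where $\rho^\pm=\bar\rho\pm\hat\rho$ and $0<\rho^-\le\rho^+$. There is no initial stock or backorder. Let $D_t=d_1+\dots+d_t$ and $M=D_T/\rho^-$. With lot sizes $X_t$ and setup decisions $Y_t$, the model of Metzker et al. (2022) is

$$
\begin{aligned}
\min\ & \sum_{t=1}^T (s_tY_t+v_tX_t+H_t)\\
\text{s.t. } & H_t\ge \max_{\rho\in[\rho^-,\rho^+]^t} h_t\sum_{\tau\le t}(\rho_\tau X_\tau-d_\tau) &&\forall t\\
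& H_t\ge \max_{\rho\in[\rho^-,\rho^+]^t} b_t\sum_{\tau\le t}(d_\tau-\rho_\tau X_\tau) &&\forall t\\
& 0\le X_t\le MY_t,\quad H_t\ge0,\quad Y_t\in\{0,1\} &&\forall t.
\end{aligned}\tag{1}
$$

Let $x_t=X_1+\dots+X_t$. The first maximum is attained when all yields equal $\rho^+$, and the second when they all equal $\rho^-$. Thus, the best value of $H_t$ is

$$H_t(x_t)=\max\{\,h_t(\rho^+x_t-D_t),\ b_t(D_t-\rho^-x_t)\,\}.\tag{2}$$

This value is nonnegative because $\rho^+x_t\ge\rho^-x_t$. The two terms in (2) are equal exactly when $x_t$ equals

$$K_t=\frac{(h_t+b_t)D_t}{h_t\rho^++b_t\rho^-}\in[0,M],\tag{3}$$

and $H_t$ is affine on each side of $K_t$. We set $K_0=0$. The sequence $(K_t)$ need not be monotone.

A *plan* is a sequence $0=x_0\le x_1\le\dots\le x_T$, and $t$ is a *production period* if $x_t>x_{t-1}$. The cost of a plan is

$$C(x)=\sum_{t:\,x_t>x_{t-1}}s_t+\sum_{t=1}^T\big[v_t(x_t-x_{t-1})+H_t(x_t)\big].\tag{4}$$

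Problem (1) asks for a plan of least cost whose lots do not exceed $M$. We minimize $C$ over all plans, since the optimal plans obtained below have $x_T\in\{K_0,\dots,K_T\}$ and hence respect this bound.

### 3.2. Structure of an optimal plan

**Definition 3.1 (Regeneration period and interval).** A period $t\in\{0,\dots,T\}$ is a *regeneration period* if $x_t=K_t$. For $t\ge1$, this means that the worst inventory cost and the worst backorder cost in (2) coincide. If $m<n$ are consecutive regeneration periods, then $(m,n]$ is a *regeneration interval*.

We use one standard fact (Bertsimas & Tsitsiklis, 1997, Chapter 2). An affine function that is bounded below on a nonempty polyhedron in $\mathbb R_+^T$ attains its minimum at a vertex, that is, at a feasible point that is the unique solution of the constraints active there, read as equations.

**Proposition 3.1.** *There is an optimal plan in which, for each production period $\beta$, the range $[\beta,\gamma-1]$ contains a regeneration period. Here $\gamma$ is the next production period, or $T+1$ if there is none.*

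*Proof.* In each period $t$, make two choices:

- either pay $s_t$ and require $x_t\ge x_{t-1}$, or pay no setup and require $x_t=x_{t-1}$;
- require either $x_t\le K_t$ or $x_t\ge K_t$.

Once the choices are made, the cost is affine and nonnegative in $(x_1,\dots,x_T)$. The problem thus splits into finitely many linear programs, and some optimal plan $x$ is a vertex of one of them.

Every constraint active at $x$ reads $x_t=x_{t-1}$ or $x_t=K_t$. Suppose that $[\beta,\gamma-1]$ contains no regeneration period. Then the active constraints that involve $x_\beta,\dots,x_{\gamma-1}$ only equate these variables with each other, because $x_\beta>x_{\beta-1}$ and, if $\gamma\le T$, $x_\gamma>x_{\gamma-1}$. Adding $1$ to each of these variables gives a second solution of the active equations, so $x$ is not a vertex, a contradiction. $\square$

The description by intervals, with the lot sizes, follows at once.

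**Proposition 3.2.** *The plan of Proposition 3.1 is a succession of regeneration intervals, followed by a possibly empty range without production. Each regeneration interval $(m,n]$ produces $K_n-K_m\ge0$ units. If this amount is positive, it is produced in a single period, which minimizes the cost of the interval.*

*Proof.* Period $0$ is a regeneration period. By Proposition 3.1, there is no production after the last regeneration period, and two production periods in $(m,n]$ would give a regeneration period strictly between $m$ and $n$. The amount produced is $x_n-x_m=K_n-K_m$. Moving the lot within $(m,n]$ changes no cost outside the interval, so an optimal plan places it at a cheapest position. $\square$

### 3.3. The dynamic program

Let $L=\{K_0,\dots,K_T\}$. Set $f_0(0)=0$ and $f_0(a)=+\infty$ for $a\in L\setminus\{0\}$. For $t=1,\dots,T$ and $a\in L$, with $\min\emptyset=+\infty$, define

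$$f_t(a)=H_t(a)+\min\Big\{f_{t-1}(a),\ \ s_t+v_ta+\min_{a'\in L,\ a'<a}\big[f_{t-1}(a')-v_ta'\big]\Big\}.\tag{5}$$

**Proposition 3.3.** *The optimal value of (1) is $\min_{a\in L}f_T(a)$. This value and an optimal plan can be computed with $O(T^2)$ arithmetic operations and comparisons.*

*Proof.* In the plan of Proposition 3.1, the level is $0$ before the first production period, and it equals some $K_n$ from each production period until the next. Hence, it suffices to consider plans with values in $L$.

Such a plan reaches $x_t=a$ either without producing in period $t$, or by producing $a-a'$ from a level $a'<a$. By induction, $f_t(a)$ is therefore the least cost of periods $1,\dots,t$ among these plans with $x_t=a$.

Sort $L$ once. For each $t$, scan $L$ in increasing order and keep the inner minimum of (5) as a running minimum. Each of the at most $T(T+1)$ values then takes constant time, and tracing back the minimizers gives the plan. $\square$

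## 4. Results and discussions

This section explains where the simplification comes from, and then returns to the recursion of Metzker et al. (2022).

### 4.1. Comparison of the arguments

Propositions 3.1 to 3.3 cover Propositions 3.4 to 3.6 of Metzker et al. (2022), with a better running time. Their definition of a regeneration interval asks for a positive lot, whereas ours also allows the tie $K_m=K_n$, in which nothing is produced. Three parts of their argument are no longer needed.

First, we use none of their closed-form policies (their Propositions 3.1 to 3.3), nor the accompanying assumptions $h_t<b_t$ and $v_t\le\rho^-b_t$. The level $K_t$ enters only as the point where two lines cross.

Second, we do not study the shape of the cost between two setups. The original proof minimizes the inventory and backorder cost of such a range as a function of its level. A complete argument along those lines must also account for the production costs, which depend on this level, and for the bounds imposed by the two neighboring levels. Our proof needs no such analysis, because it only inspects the active constraints.

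Third, recursion (5) has no interval costs, and no separate formulas for one-period intervals or for the end of the horizon.

One could also try to reduce the model to a deterministic one through the identity

$$H_t(x)=H_t(K_t)+h_t\rho^+(x-K_t)^++b_t\rho^-(K_t-x)^+ .$$

This gives an LSP with backorders and demands $K_t-K_{t-1}$. However, that route leaves the work to Zangwill's theorem, and the example below shows that these demands can be negative.

### 4.2. The recursion over regeneration intervals

For $m<\beta\le n$, the cost of an interval $(m,n]$ with a setup in period $\beta$ is

$$MCI(m,\beta,n)=s_\beta+v_\beta(K_n-K_m)+\sum_{\tau=m+1}^{\beta-1}H_\tau(K_m)+\sum_{\tau=\beta}^{n}H_\tau(K_n).$$

Metzker et al. (2022) minimize $F(m)+MCI(m,\beta,n)$ without requiring $K_m\le K_n$. The following instance, which satisfies all their assumptions, shows that this requirement is needed.

Take $T=2$, $[\rho^-,\rho^+]=[1/2,1]$, $d=(12,2)$, $h=(1,1)$, $b=(10,2)$ and $s=v=0$. Then

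$$H_1(x)=\max\{x-12,\ 120-5x\},\qquad H_2(x)=\max\{x-14,\ 28-x\},$$

so $K_1=22$ and $K_2=21$. The published recursion admits the intervals $(0,1]$ and $(1,2]$, with lots $22$ and $-1$, and thus returns at most $H_1(22)+H_2(21)=17$. However, every plan satisfies

$$H_1(x_1)\ge\tfrac23(x_1-12)+\tfrac13(120-5x_1)=32-x_1,\qquad H_2(x_2)\ge x_2-14\ge x_1-14 .$$

Hence, every plan costs at least $18$. The plan $x=(22,22)$ attains this value.

**Proposition 4.1.** *Let $F(0)=0$ and, for $n=1,\dots,T$,*

$$F(n)=\min\{F(m)+MCI(m,\beta,n):\ 0\le m<\beta\le n,\ K_m\le K_n\}.$$

*Then the optimal value of (1) is $\min_{0\le r\le T}\{F(r)+\sum_{\tau>r}H_\tau(K_r)\}$, and this recursion can be evaluated in $O(T^3)$ operations.*

*Proof.* See Appendix A. $\square$

If $b_t/h_t$ is constant, then $K_t$ is proportional to $D_t$ and the condition $K_m\le K_n$ always holds. This is the case in the instances of Metzker et al. (2022), so the omission does not affect their experiments.

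## 5. Conclusion

We have given a short proof that the single-item uncapacitated robust LSP with a stationary box of yields has an optimal plan made of regeneration intervals, for non-stationary costs and demands. The proof rests on one observation: at a vertex, each constant stretch of positive cumulative production must be pinned to one of its own levels $K_t$. It leads to an $O(T^2)$ algorithm and to a corrected form of the original $O(T^3)$ recursion. The argument needs the worst case cost of a period to depend only on the cumulative production. This fails in general for budgeted uncertainty sets and for non-stationary yield intervals, which we do not treat here.

## References

Bertsimas, D., & Thiele, A. (2006). A robust optimization approach to inventory theory. *Operations Research*, 54, 150–168.

Bertsimas, D., & Tsitsiklis, J. N. (1997). *Introduction to linear optimization*. Athena Scientific.

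Florian, M., & Klein, M. (1971). Deterministic production planning with concave costs and capacity constraints. *Management Science*, 18, 12–20.

Kırca, Ö. (1990). An efficient algorithm for the capacitated single item dynamic lot size problem. *European Journal of Operational Research*, 45, 15–24.

Mehiri, E.-M., Absi, N., & Suzanne, E. (2026). Grid theory and polynomiality in dynamic lot-sizing. arXiv:2610.03559.

Metzker, P., Thevenin, S., Adulyasak, Y., & Dolgui, A. (2022). Robust optimization for lot-sizing problems under yield uncertainty. *Computers & Operations Research*, 149, 106025. Statement numbers refer to the version hal-03793673v1.

Storath, M., Weinmann, A., & Unser, M. (2016). Exact algorithms for $L^1$-TV regularization of real-valued or circle-valued signals. *SIAM Journal on Scientific Computing*, 38, A614–A630.

Swoveland, C. (1975). A deterministic multi-period production planning model with piecewise concave production and holding-backorder costs. *Management Science*, 21, 1007–1013.

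Wagner, H. M., & Whitin, T. M. (1958). Dynamic version of the economic lot size model. *Management Science*, 5, 89–96.

Yano, C. A., & Lee, H. L. (1995). Lot sizing with random yields: A review. *Operations Research*, 43, 311–334.

Zangwill, W. I. (1969). A backlogging model and a multi-echelon model of a dynamic economic lot size production system—a network approach. *Management Science*, 15, 506–527.

## Appendix A. Proof of Proposition 4.1

*Proof.* The recursion minimizes

$$\sum_{i=1}^p MCI(n_{i-1},\beta_i,n_i)+\sum_{\tau>n_p}H_\tau(K_{n_p})$$

over all chains $0=n_0<\beta_1\le n_1<\dots<\beta_p\le n_p\le T$ with $p\ge0$ and $K_{n_0}\le\dots\le K_{n_p}$.

Each chain defines a plan, which produces $K_{n_i}-K_{n_{i-1}}\ge0$ units in period $\beta_i$ and costs at most the value of the chain. Conversely, take the optimal plan of Proposition 3.1. Let $\beta_1<\dots<\beta_p$ be its production periods, and let $n_i$ be the first regeneration period at or after $\beta_i$. These periods form a chain whose value is the cost of that plan. Thus, the two minima agree.

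Finally, the sums $\sum_{\tau\le t}H_\tau(K_j)$, for all $j$ and $t$, can be tabulated in $O(T^2)$ operations. Each of the $O(T^3)$ terms $MCI(m,\beta,n)$ then takes constant time. $\square$
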